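# Greedy Peripheral Agents Speed Up Learning on Multi-Star Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which exploration biases allow a multi-star network of bandit agents to learn faster as it grows. Each agent broadcasts its current choice and Gaussian reward with probability $p$, pools its observations, and follows an upper confidence bound rule with its own bias. If a peripheral agent keeps any fixed positive fraction of its exploration bonus, no strategy of the center agents can bring its worst-case regret below $\sqrt T$ by more than a logarithmic factor. If the peripheral agents drop the bonus entirely, every agent gains a polynomial factor. With $L$ peripheral agents per center, the worst-case regret per agent is then $O(L^{-\gamma}\sqrt T\log^{3/2}T)$ for every $\gamma<\frac1\pi\arctan\sqrt p$. The gain occurs even when a peripheral agent observes too few rewards to identify the best option. For two options on a star, we prove that no center strategy can improve the order $\sqrt p$ of this exponent.

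**Index Terms:** Bandit algorithms, distributed learning, heterogeneous strategies, persistence exponents

## I. Introduction

Members of a group can learn from one another without copying one another. An individual who acts only on average past payoffs tends to abandon an option after bad luck, which is known as the hot stove effect [1]. A companion who keeps using that option supplies observations that can undo the bad luck, and so influences the individual's choices [2]. We show that this weak form of influence can change the rate at which a network learns.

We work with the multi-armed bandit problem, in which an agent repeatedly chooses among options with unknown expected rewards. Regret is the reward lost through suboptimal choices. On a fixed problem, efficient rules have regret of order $\log T$ after $T$ steps [3], and the Upper Confidence Bound (UCB) rule is one such rule [4]. In the worst case over problems, an isolated agent has regret of order at least $\sqrt T$, and UCB guarantees $O(\sqrt{T\log T})$ [5].

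Madhushani and Leonard [6] study UCB agents that broadcast their choices and rewards with probability $p$ over a multi-star network. They give each agent an exploration bias and propose raising the bias of the center agents, so that peripheral agents receive more exploratory data. The leading term of their group regret bound is at least proportional to the number of peripheral agents. The same holds on these networks for the UCB bounds with instantaneous sharing in [7], [8]. Per agent, these bounds give only the worst-case rate of an isolated agent. The paper [7] also proves a linear lower bound on large stars when all agents use non-altruistic, individually consistent rules.

Other work adds a mechanism for spreading information. In [7], [9], [10], followers adopt a leader's choices. In [11], [12], agents exchange estimates or relay messages. Such protocols can outperform the rules considered here, but they do not tell us what pooling rewards can accomplish by itself.

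The papers [10], [13], [14] are closest to ours. The paper [13] studies long-run learning by myopic Bayesian agents on a network. The paper [14] shows that a small fraction of optimists prevents learning failures when myopic agents all see the same history. In [10], a free rider that acts greedily on a neighbor's samples, supplemented by forced samples, has bounded regret on a fixed problem. That result uses samples numerous enough to identify the best option. In the worst case, a peripheral agent has no such supply, since it observes at most $2T$ rewards however large the network is.

We therefore ask: *can any choice of biases in the rules of [6] make the worst-case regret per agent decrease polynomially with the size of the star?* For Gaussian rewards and biases fixed independently of $T$, we show that this is possible, and that it requires the peripheral agents to be exactly greedy.

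- With greedy peripheral agents and UCB centers, every agent gains a polynomial factor. Any exponent below $\frac1\pi\arctan\sqrt p$ is attained, for any number of options (Theorem 1).
- With any positive exploration bonus, a peripheral agent gains at most a logarithmic factor, even if the centers know the expected rewards (Theorem 2).
- With two options and greedy peripheral agents on a star, no center strategy gives an exponent larger than a constant times $\sqrt p$ (Theorem 3).

To our knowledge, Theorem 1 is the first worst-case speed-up on a star for rules of this family. The arctangent comes from the persistence exponent for ordered Brownian maxima, found by Ben-Naim and Krapivsky [15] and rederived in [16].

Section II states the model, and Section III defines the sampling rules. Section IV proves the upper bound. Section V proves the two lower bounds, and Section VI concludes.

## II. Problem Formulation

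There are $K$ agents, $N\ge2$ options and $T$ time steps. An agent that chooses option $i$ receives $\mu_i$ plus standard Gaussian noise, independent across agents and time. Let $i^*$ be an optimal option and let $\Delta_i=\mu_{i^*}-\mu_i$. We assume $\Delta_i\le1$ for all $i$.

The network is the *symmetric multi-star* of [6]. Agents $1,\dots,m$ are *center agents* and are pairwise adjacent. Each center has $L=(K-m)/m\ge1$ *peripheral* neighbors, which have no other neighbor. The star is the case $m=1$. At each step, each agent tosses an independent coin and, with probability $p\in(0,1]$, broadcasts its choice and reward to all its neighbors.

Up to time $t$, let $n_i^k(t)$ count agent $k$'s choices of option $i$. Let $N_i^k(t)$ count its observations of option $i$, including received broadcasts, and let $\widehat\mu_i^k(t)$ be their average. The *worst-case regret* of agent $k$ is
$$\overline R^k(T)=\sup_{\mu}\sum_{i=1}^N\Delta_i\,\mathbb E\,n_i^k(T).$$
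The expected group regret on any problem is at most $\sum_k\overline R^k(T)$. We write
$$\ell=\log T,\qquad \theta(p)=\frac1\pi\arctan\sqrt p .$$
Note that $\sqrt p/4\le\theta(p)\le1/4$ for $p\le1$.

## III. Algorithm

We use the rules of [6], and allow every bias for which the index is defined.

**Definition 1 (Sampling Rules).** At times $t\le N$, each agent chooses option $t$. At each later time $t+1$, agent $k$ chooses an option maximizing
$$Q_i^k(t)=\widehat\mu_i^k(t)+\sqrt{\frac{2(1+\alpha_k)(\xi+1)\log t}{N_i^k(t)}},$$
where $\xi>1$ and $\alpha_k\ge-1$ is the agent's *exploration bias*. The agent is *greedy* if $\alpha_k=-1$.

The design in [6] has $\alpha_k\ge0$ at the centers and $\alpha_k=0$ on the periphery. We change the periphery.

**Definition 2 (Greedy-Periphery Rules).** Set $\alpha_k=\alpha\ge0$ for $k\le m$ and $\alpha_k=-1$ for $k>m$.

The choice $\alpha=0$ is allowed, so no agent needs to know $p$, $L$ or $T$.

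Two effects drive the analysis. First, when a center keeps sampling an option, its broadcasts eventually make that option look good by chance. A constant fraction of its peripheral neighbors then sample it too, which multiplies the center's data by a factor of order $L$. Second, when the center stops sampling an option, a peripheral agent can keep that option only by avoiding bad luck at every later time scale. The options that the center still samples can recover from bad luck, while the dropped option cannot.

## IV. Performance Analysis

In this section agents follow Definition 2 and $T\ge K^{3/2}$. Fix $\gamma\in(0,\theta(p))$ and $\gamma'\in(1/4,1/2)$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $N,p,\xi,\alpha,\gamma,\gamma'$, and we may assume that $T$ exceeds such a constant.

By symmetry, it suffices to consider center agent $1$ and one of its peripheral neighbors $k$. Fix an option $i$ with $\Delta=\Delta_i>0$, and let
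$$J=\{j:\Delta_j\le\Delta/2\}.$$

We generate the noise in advance. Let $H_j(b)$ be the total noise in the first $b$ rewards of option $j$ that agent $1$ broadcasts. For each peripheral neighbor $k'$, let $W_j^{k'}(a)$ be the total noise in its own first $a$ rewards of option $j$. We take these walks to be the values at integer times of independent standard Brownian motions. We also toss in advance the coin attached to each peripheral agent's $a$th choice of each option. After $a$ choices and $b$ received broadcasts of option $j$,
$$\widehat\mu_j^{k'}=\mu_j+\frac{W_j^{k'}(a)+H_j(b)}{a+b}.\tag{1}$$

We use a standard fact about adaptive sampling. If fresh independent standard Gaussian variables are assigned to lists, each assignment being made before the variable is seen, then the lists are independent i.i.d. sequences. We extend all such lists with new variables after time $T$.

Let $\mathcal G$ be the event that the following three conditions hold.

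- **(G1)** For all integers $n\le T^2$, each of these walks has absolute value at most $3\sqrt{n\ell}$ after $n$ steps: every $H_j$; the walk $W_i^k$; the noise in agent $1$'s observations of each option; and the noise in agent $k$'s observations of all options in $J$ together.
- **(G2)** $|W_i^k(x)-W_i^k(\lceil x\rceil)|\le3\sqrt\ell$ for all real $x\in[0,T]$.
- **(G3)** Whenever agent $1$ has made $n$ choices of a given option, or $n$ choices from $J$, it has broadcast at least $pn-2\sqrt{n\ell}$ of them.

Gaussian tail bounds, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le CT^{-2}$.

Let $t^*$ be the last time $t\in[N,T]$ with $Q_{i^*}^1(t)<\mu_{i^*}$, and let $t^*=N$ if there is none. If $t^*\ge t>N$, the noise in agent $1$'s first $n$ observations of $i^*$ is below $-2\sqrt{n\log t}$ for some $n\le T^2$. By the maximal inequality, this has probability at most $1/t$ on each dyadic range of $n$. Hence
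$$\mathbb P(t^*\ge t)\le C\ell/t,\qquad \mathbb E\,t^*\le C\ell^2.\tag{2}$$
On $\mathcal G$ we have $Q_j^1(t)\le\mu_j+\sqrt{C_1\ell/N_j^1(t)}$. Thus agent $1$ does not choose a suboptimal option $j$ at time $t+1$ if
$$t>t^*\quad\text{and}\quad N_j^1(t)>C_1\ell/\Delta_j^2.\tag{3}$$
In particular, on $\mathcal G$,
$$n_j^1(T)\le t^*+2+C_1\ell/\Delta_j^2.\tag{4}$$

We now proceed in two steps. The first improves (4) by using the data supplied by the peripheral agents. The second shows that they abandon the options that the center abandons.

For parameters $\eta\in(0,1)$ and $A>0$, let $D=900\ell/\eta^2$. Call a scale $z>0$ *good for option $j$* if

- **(a)** $H_j\ge2\eta\sqrt z$ on some subinterval of $[z,4z]$ of length $\eta z$;
- **(b)** $H_{j'}(b)\le A\sqrt z+\eta b/(10\sqrt z)$ for all $j'\ne j$ and $b\in[0,Dz]$.

By the choice of $D$, on $\mathcal G$ the inequality in (b) also holds for all integers $b\in[Dz,T]$.

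**Lemma 1.** *There are $\eta$ and $A$, depending only on $N$ and $\gamma'$, with the following property. For every option $j$ and $z_0\ge1$, there is a random scale $Z_j>z_0$ that is good for $j$ and satisfies $\mathbb E Z_j^{\gamma'}\le Cz_0^{\gamma'}$. The event $\{Z_j>z\}$ is determined by $H_1,\dots,H_N$ on $[0,Dz]$.*

*Proof.* Let $z_1$ be the first zero of $H_j$ after $z_0$, and let $z_{r+1}$ be its first zero after $4z_r$ for $r\ge1$. Let $Z_j$ be the first good scale among $z_1,z_2,\dots$. The last assertion is then immediate.

A Brownian motion has no zero in $[1,x]$ with probability $\frac2\pi\arcsin x^{-1/2}$. Since $\gamma'<1/2$, it follows that $\mathbb Ez_1^{\gamma'}\le Cz_0^{\gamma'}$, and that $\chi_r=z_{r+1}/z_r$ has a finite moment of order $\gamma'$. Let $I_r$ indicate that (a) fails at $z_r$. By the strong Markov property and scaling, the pairs $(\chi_r,I_r)$, $r\ge1$, are i.i.d. and independent of $z_1$.

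Almost surely $H_j$ is positive somewhere in $(z_1,4z_1)$, so $I_1\to0$ as $\eta\to0$. We can therefore fix $\eta,\delta>0$ with
$$\mathbb E\big[\chi_1^{\gamma'}(\delta+I_1)\big]\le1/2.\tag{5}$$

We claim that, for large $A$, condition (b) fails at all of $n$ given scales $y_1,\dots,y_n$ with probability at most $\delta^n$, provided $y_{r+1}\ge4y_r$. Put $f(y,b)=\sqrt y\,(1+(b/y)^{3/4})$ and
$$F=\sum_{r=1}^n\sum_{j'\ne j}\ \sup_{b\ge0}\frac{H_{j'}(b)}{f(y_r,b)}.$$
The Borell–TIS inequality [17] states that an almost surely finite supremum of a centered Gaussian process with variances at most $v$ has finite mean, and exceeds its mean by $s$ with probability at most $e^{-s^2/(2v)}$. The summands of $F$ are nonnegative, finite and identically distributed, so $\mathbb EF\le Cn$. Moreover, $F$ is itself such a supremum, indexed by one value of $b$ for each summand. For $y\le y'$,
$$\frac{\min(b,b')}{f(y,b)f(y',b')}\le\frac{b^{3/4}b'^{1/4}}{(y^{-1/4}b^{3/4})(y'^{1/4}b'^{1/4})}=(y/y')^{1/4}.$$
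Summing these covariances gives $v\le Cn$. Hence $\mathbb P(F>A'n)\le\delta^n$ for a large constant $A'$. Choose $A$ so that $A'(1+s^{3/4})\le A+\eta s/10$ for all $s\ge0$. Failure of (b) at all $n$ scales then implies $F>A'n$, which proves the claim.

Condition (b) does not involve $H_j$. Given $H_j$, the probability that none of $z_1,\dots,z_r$ is good is therefore at most $\prod_{s=1}^r(\delta+I_s)$. By (5),
$$\mathbb E\big[z_{r+1}^{\gamma'};\ z_1,\dots,z_r\text{ are not good}\big]\le2^{-r}\,\mathbb Ez_1^{\gamma'}.$$
Thus $Z_j$ is almost surely finite, and summing over $r\ge0$ gives the moment bound. ∎

We apply Lemma 1 with a large constant $C_0$ and
$$z_0=\frac{C_0\,\ell\,\max\{T,\Delta^{-2}\}}{L},\qquad Z=\max_{j\notin J}Z_j.$$
Then $\mathbb EZ^{\gamma'}\le Cz_0^{\gamma'}$. Since $T\ge K^{3/2}$, we also have $z_0\ge C_0\ell\sqrt L$.

**Lemma 2.** *There is an event $\mathcal H\subseteq\mathcal G$ with $\mathbb P(\mathcal H^c)\le C\ell/\sqrt L$ on which*
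$$\sum_{j\notin J}n_j^1(T)\le C_2\ell Z.$$

*Proof.* Fix $j\notin J$, and write $z=Z_j$ and $x=\eta/(10\sqrt z)$. Call a peripheral neighbor $k'$ of agent $1$ *receptive* if

1. $W_j^{k'}\ge-\eta\sqrt z$ on $[0,\eta z]$;
2. $W_{j'}^{k'}(a)<xa-A\sqrt z$ for all $j'\ne j$ and $a\ge\eta z/(4N)$;
3. at least $p\eta z/8$ of the coins for its first $\lceil\eta z/4\rceil$ choices of $j$ call for a broadcast.

Given $H_1,\dots,H_N$, different neighbors are receptive independently. By scaling, the probability of the first two conditions does not depend on $z$. It is positive, because a Brownian motion can reach any level at a prescribed time and can stay forever below a line with positive slope and intercept. The third condition has probability at least $1/2$ when $C_0$ is large.

By Chebyshev's inequality, except with probability $C/L$, there are at least $cL$ receptive neighbors for every $j\notin J$. Here $c$ does not depend on $C_0$. Let $\mathcal H$ be the intersection of this event with $\mathcal G$ and $\{t^*\le\sqrt L\}$. Its probability is as claimed, by (2). We work on $\mathcal H$.

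If $\Delta_j>x$, then (4) already gives $n_j^1(T)\le C\ell z$. So suppose $\Delta_j\le x$. Let $t$ be the first time, if any, by which agent $1$ has broadcast option $j$ at least $4z+1$ times. We claim that each receptive agent has chosen $j$ at least $\eta z/4$ times by time $t$.

Suppose a receptive agent $k'$ has not. Consider the steps at which agent $1$ makes its $(b+1)$th broadcast of $j$, where $b$ is an integer in the interval from (a). There are at least $\eta z-1$ such steps, all in $(N,t]$. At the start of each, (1), (a) and condition 1 give
$$\widehat\mu_j^{k'}\ge\mu_j+\frac{\eta\sqrt z}{5z}=\mu_j+2x\ge\mu_{i^*}+x.$$
By (1), (b) and condition 2, any option $j'\ne j$ that $k'$ has already chosen at least $\eta z/(4N)$ times has $\widehat\mu_{j'}^{k'}<\mu_{j'}+x$. Since $k'$ is greedy, it chooses options other than $j$ in at most $\eta z/4$ of these steps. It therefore chooses $j$ at least $3\eta z/4-1\ge\eta z/4$ times, a contradiction.

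By condition 3, $N_j^1(t)\ge cLp\eta z_0/8$. Since $\Delta_j>\Delta/2$, this exceeds $C_1\ell/\Delta_j^2$ for large $C_0$. By (3), agent $1$ chooses $j$ at most $t^*+1$ times after $t$. Whether or not $t$ exists, it thus broadcasts $j$ at most $4z+3+t^*\le6z$ times. Now (G3) gives $n_j^1(T)\le Cz$. Summing over $j\notin J$ completes the proof. ∎

The second step needs a persistence estimate. Its exponent is that of [15], and the harmonic function in the proof is of the kind used in [18] for reflected Brownian motion in a wedge.

**Lemma 3.** *Let $W,W'$ be independent standard Brownian motions. Fix $\lambda>1$ with $\gamma<\theta(p/\lambda^3)$. For $\beta>0$, put*
$$I(x)=\inf_{y\ge px/\lambda}\frac{W'(y)-\beta}{y}.$$
*Then, for $n\ge\beta^2$,*
$$\mathbb P\big(W(x)+\beta\ge\lambda xI(x)\text{ for all }x\in[\beta^2,n]\big)\le C(\beta^2/n)^\gamma.$$

*Proof.* By scaling take $\beta=1$, and assume $n\ge2$. Put $\rho=p/\lambda^3$. Apply time inversion to both motions, with $u=1/x$, and rescale the second one. The event then implies
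$$B(u)+(1+\lambda^2/p)u\ge\rho^{-1/2}\min_{v\le u}B'(v)\quad\text{for all }u\in[1/n,1],$$
where $B,B'$ are independent standard Brownian motions.

The Cameron–Martin density of the drift on $[0,1]$ has moments of all orders. By Hölder's inequality, removing the drift costs an arbitrarily small loss in the exponent. After rescaling time, it suffices to prove, for every $\gamma<\theta(\rho)$, that
$$\mathbb P\big(B+M/\sqrt\rho\ge0\text{ on }[1,n]\big)\le Cn^{-\gamma},\qquad M(u)=-\min_{v\le u}B'(v).\tag{6}$$

Let $U=1+B+M/\sqrt\rho$ and $V=B'+M\ge0$. While $U>0$, write $V=r\cos\phi$ and $U=r\sin\phi$ with $\phi\in(0,\pi/2]$. Choose $s\in(2\gamma,2\theta(\rho))$, put $\delta=\pi\theta(\rho)-s\pi/2>0$, and define
$$g=r^s\sin(s\phi+\delta).$$
This function is harmonic, and $r^s\sin\delta\le g\le r^s$. The process $M$ increases only when $V=0$. There,
$$\frac{\partial_Ug}{\sqrt\rho}+\partial_Vg=sr^{s-1}\left(\frac{\sin\pi\theta(\rho)}{\sqrt\rho}-\cos\pi\theta(\rho)\right)=0.$$
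Start at time $1$ on the event $U(1)\ge1$, and stop when $U$ reaches $1/2$. By Itô's formula, $g(U,V)$ is a nonnegative local martingale.

On the event in (6), this process is not stopped before time $n$. By the maximal inequality, the probability that this event holds and $V$ reaches a level $y$ during $[1,n]$ is at most $Cy^{-s}$. Also, $V$ has the law of the absolute value of a Brownian motion, so it stays below $y$ on $[1,n]$ with probability at most $Ce^{-cn/y^2}$. Taking $y=n^{\gamma/s}$ proves (6), because $\gamma/s<1/2$. ∎

**Lemma 4.** *For integers $h,n\ge1$, let $\mathcal F_h$ be generated by $H_1,\dots,H_N$ on $[0,h]$. Then*
$$\mathbb P\Big(\mathcal G,\ \sum_{j\notin J}n_j^1(T)\le h,\ n_i^k(T)>n\ \Big|\ \mathcal F_h\Big)\le C(h\ell/n)^\gamma.$$

*Proof.* Take $\lambda$ as in Lemma 3 and $\beta=C_3\sqrt{h\ell}$ with $C_3$ large. We may assume $n\ge\beta^2$.

Call an observation of an option in $J$ by agent $k$ *early* if it is among the first $h$ broadcasts of that option, and *late* otherwise. Let $W'(y)$ be the total noise in the first $y$ late observations, interpolated by independent Brownian bridges. Let $W=W_i^k$. Late observations remain fresh even if $\mathcal F_h$ and all of $W$ are revealed in advance. Thus, given $\mathcal F_h$, the processes $W$ and $W'$ are independent standard Brownian motions.

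Suppose the event in the statement holds. Take $x\in[\beta^2,n]$ and $a=\lceil x\rceil$. Consider the moment just before agent $k$ chooses $i$ for the $(a+1)$th time, which is after initialization. Agent $1$ has made at least $a-h$ choices from $J$. By (G3), the number $y$ of late observations satisfies
$$y\ge p(a-h)-2\sqrt{a\ell}-Nh\ge px/\lambda.$$
The number $b$ of broadcasts of $i$ is at most $h$, so $a+b\le\lambda x$. Both bounds use that $C_3$ is large.

Since agent $k$ is greedy, $\widehat\mu_i^k$ is at least the average of all its observations from $J$. Every option in $J$ has mean at least $\mu_i$. Hence
$$\frac{W(a)+H_i(b)}{a+b}\ge\frac{W'(y)+e}{y+b'},$$
where $b'$ is the number of early observations and $e$ is their total noise. By (G1), $|e|\le3N\sqrt{h\ell}\le\beta$.

The right side is therefore at least $\min\{0,(W'(y)-\beta)/y\}$. This is at least $I(x)$, since $I(x)\le0$ almost surely. Using (G1) and (G2),
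$$W(x)+\beta\ge W(a)+H_i(b)\ge(a+b)I(x)\ge\lambda xI(x).$$
This holds for every $x\in[\beta^2,n]$, so Lemma 3 applies. ∎

**Theorem 1.** *Let agents on a symmetric multi-star follow the greedy-periphery rules, and let $T\ge K^{3/2}$. For all $\gamma<\theta(p)$ and $\gamma'<1/2$, there is a constant $C=C(N,p,\xi,\alpha,\gamma,\gamma')$ such that*
$$\overline R^k(T)\le C\sqrt T(\log T)^{3/2}\times\begin{cases}L^{-\gamma},&k>m,\\ L^{-\gamma'},&k\le m.\end{cases}$$
*In particular, the expected group regret on the star is $O(K^{1-\gamma}\sqrt T\log^{3/2}T)$, uniformly over problems.*

*Proof.* It suffices to treat $\gamma>0$ and $\gamma'>1/4$. We first show that, on $\mathcal G$,
$$n_i^k(T)\le C(\ell/\Delta^2+t^*).\tag{7}$$
Suppose agent $k$ has chosen $i$ a number $a$ of times that is a large multiple of $\ell/\Delta^2+t^*$. By (4), agent $1$ has made at least $a/2$ choices from $J$. By (G3), agent $k$ has at least $pa/4$ observations from $J$. By (G1), their average is at least $\mu_{i^*}-\Delta/2-6\sqrt{\ell/(pa)}$, whereas $\widehat\mu_i^k\le\mu_{i^*}-\Delta+6\sqrt{\ell/a}$. So agent $k$ never chooses $i$ again, which proves (7).

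Next, split $\mathcal H$ according to $2^{r-1}z_0<Z\le2^rz_0$, for $r\ge1$. Put $h=\lceil(C_2\ell+D)2^rz_0\rceil$. By Lemma 1, the event $\{Z>2^{r-1}z_0\}$ belongs to $\mathcal F_h$ and has probability at most $C2^{-r\gamma'}$. Lemmas 2 and 4, with $\gamma<\gamma'$, give
$$\mathbb P\big(\mathcal H,\ n_i^k(T)>n\big)\le C\sum_{r\ge1}2^{-r\gamma'}\Big(\frac{\ell^22^rz_0}{n}\Big)^\gamma\le C\Big(\frac{\ell^2z_0}{n}\Big)^\gamma.$$
Let $\tau=\min\{T,C\ell/\Delta^2\}$. Summing over $n\le\tau$, and using (2), (7) and the bounds on $\mathbb P(\mathcal G^c)$ and $\mathbb P(\mathcal H^c)$, we obtain
$$\mathbb E\,n_i^k(T)\le C\big[(\ell^2z_0)^\gamma\tau^{1-\gamma}+\tau\ell/\sqrt L+\ell^2\big].\tag{8}$$

We have $\Delta\tau\le C\sqrt{T\ell}$ and $\Delta^2z_0\tau\le C\ell^2T/L$. Consequently,
$$\Delta(\ell^2z_0)^\gamma\tau^{1-\gamma}=(\ell^2\Delta^2z_0\tau)^\gamma(\Delta\tau)^{1-2\gamma}\le C\ell^{1/2+3\gamma}\sqrt T\,L^{-\gamma}.$$
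After multiplication by $\Delta\le1$, the other terms of (8) are at most $C\ell^{3/2}\sqrt{T/L}$, since $T/L\ge T^{1/3}$. Summing over $i$ proves the bound for peripheral agents.

For the center, Lemma 2 gives $\min\{n_i^1(T),\tau\}\le(C_2\ell Z)^{\gamma'}\tau^{1-\gamma'}$ on $\mathcal H$. Using (4) in place of (7), we get (8) for agent $1$ with first term $(\ell z_0)^{\gamma'}\tau^{1-\gamma'}$. Multiplied by $\Delta$, this term is at most $C\ell^{1/2+2\gamma'}\sqrt T\,L^{-\gamma'}$. ∎

**Remark 1.** Lemma 4 does not use the center's sampling rule. Suppose the center knows $i^*$ and always chooses it after initialization. Lemma 4 with $h=N$, together with the argument for (7), bounds a greedy neighbor's regret by $O(T^{1/2-\theta(p)+\epsilon})$ for every $\epsilon>0$. For $p=1$ this is $O(T^{1/4+\epsilon})$. The neighbor's $2T$ rewards cannot reliably resolve a gap of $1/\sqrt T$. It is thus extracting information from the center's choices, although it only compares sample means.

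## V. Lower Bounds

We now show that the greedy periphery is necessary and that the exponent must depend on $p$. In this section, agents other than $k$ may use any strategies that do not anticipate future rewards or coins. Broadcasting remains as in Section II.

**Theorem 2.** *Let a peripheral agent $k$ follow Definition 1 with $\alpha_k>-1$. The other agents may know $\mu$. There are $c>0$ and $T_0$, depending only on $N,p,\xi,\alpha_k$, such that for every $K$ and all $T\ge T_0$,*
$$\overline R^k(T)\ge\begin{cases}c\sqrt{T\log T},&(N,p)\ne(2,1),\\ c\sqrt{T/\log T},&(N,p)=(2,1).\end{cases}$$

*Proof.* Put $\kappa=2(1+\alpha_k)(\xi+1)$. Let option $1$ be optimal and let all other options have gap $\Delta$. Let $S_j(n)$ be the noise in agent $k$'s first $n$ observations of option $j$. These are independent standard Gaussian walks. For fixed $\epsilon>0$, the law of the iterated logarithm shows that, with probability tending to one,
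$$|S_j(n)|\le\epsilon\sqrt{\kappa\ell n}\quad\text{for all }j\text{ and }n\le2T.\tag{9}$$
Let $t+1\le T$ be the last time agent $k$ chooses option $1$, and write $N_j=N_j^k(t)$.

Suppose first that $1+p<N$. Fix $q\in((1+p)/N,1)$ and take $\Delta=\epsilon\sqrt{\kappa\ell/T}$. With probability tending to one, (9) holds and agent $k$ receives at most $(p+\epsilon)T$ broadcasts. On this event, suppose $n_1^k(T)\ge qT+1$. Then $t\ge qT$ and $qT\le N_1\le2T$. For large $T$, the inequality $Q_1^k(t)\ge Q_j^k(t)$ gives
$$\frac{1-2\epsilon}{\sqrt{N_j}}\le\frac\epsilon{\sqrt T}+\frac{1+\epsilon}{\sqrt{N_1}}\le\frac{1+3\epsilon}{\sqrt{N_1}}.$$
Summing the resulting lower bounds on $N_j$ yields
$$1+p+\epsilon\ge Nq\Big(\frac{1-2\epsilon}{1+3\epsilon}\Big)^2,$$
which is false for small $\epsilon$. Agent $k$ therefore makes at least $(1-q)T-1$ suboptimal choices. This proves the first bound.

For $(N,p)=(2,1)$, take $\Delta=T^{-1/2}$, $\epsilon=1/10$ and $\delta=1/(4\sqrt{\kappa\ell})$. By Brownian scaling, with probability bounded away from zero, (9) holds and
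$$S_1(n)\le0,\qquad S_2(n)\ge2n/\sqrt T\qquad\text{for all }n\in[T/4,2T].$$
On this event, suppose $n_1^k(T)\ge(1-\delta)T+1$. Then $N_1\ge(1-\delta)T$ and $N_2\le(1+\delta)T$. If $N_2\ge T/4$, then
$$Q_2^k(t)-Q_1^k(t)\ge\big(1-2\delta\sqrt{\kappa\ell}\big)/\sqrt T>0.$$
If $N_2<T/4$, then (9) gives, for large $T$,
$$Q_2^k(t)-Q_1^k(t)\ge\sqrt{\kappa\ell/T}\,\big[2(1-2\epsilon)-(1-\delta)^{-1/2}\big]-\Delta>0.$$
Both cases contradict the choice at time $t+1$. So there are at least $\delta T-1$ suboptimal choices, which proves the second bound. ∎

For the last theorem we need two estimates for a standard Gaussian walk $U$. From here on, $C$ denotes absolute constants. For $w\ge0$,
$$\mathbb P\big(U(j)<-w\sqrt n\text{ for all }j\in[n/2,n]\big)\ge e^{-C(1+w)^2}.\tag{10}$$
To see this, ask the interpolating Brownian motion to be below $-(w+1)\sqrt n$ at time $n/2$ and then to rise by less than $\sqrt n$ up to time $n$.

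**Lemma 5.** *Let $Y\ge0$ and $1/n\le\epsilon\le1/4$. With probability at least $\exp(-C\sqrt\epsilon\,e^{CY})$, at least $\epsilon n$ of the terms $X_j=U(j)+Yj/\sqrt n$, $1\le j\le n$, are nonpositive.*

*Proof.* Let $u_j$ and $v_j$ be the probabilities that $X_1,\dots,X_j$ are all nonpositive and all positive, respectively. The Sparre Andersen identities [19, Ch. XII.7–8] state that exactly $j$ of the first $n$ terms are nonpositive with probability $u_jv_{n-j}$, and that
$$\sum_{j\ge0}v_js^j=\exp\sum_{j\ge1}\frac{s^j}j\,\mathbb P(X_j>0),\qquad0<s<1.$$
Comparison with $Y=0$ gives $u_j\le C/\sqrt{j+1}$. Since $\mathbb P(X_j>0)\le\frac12+Y\sqrt{j/n}$, the series at $s=1-1/n$ is at most $\sqrt n\,e^{CY}$. As $v_j$ decreases, $v_j\le Ce^{CY}/\sqrt n$ for $j\ge n/2$.

Summing $u_jv_{n-j}$ over $j<\epsilon n$ bounds the failure probability by $C\sqrt\epsilon\,e^{CY}$. If this bound is at most $1/2$, the claim follows. Otherwise it follows from (10) with $w=Y$, after increasing $C$. ∎

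**Theorem 3.** *Let $N=2$ and $T\ge K$. Let peripheral agent $k$ be greedy, and let the other agents use any strategies that do not depend on $\mu$. There are an absolute constant $C$ and a constant $c(p)>0$ such that*
$$\overline R^k(T)\ge c(p)\sqrt T\,K^{-C\sqrt p}.$$

*Proof.* We first work under the law $\mathbb P_0$ with both means zero. Let $S_j(n)$ now be the sum of the first $n$ rewards of option $j$ observed by agent $k$. Within a time step, count its own reward before the broadcast. Put
$$t_0=\min\{T,\,2\lceil T/K+10/p\rceil\},\qquad s_j=S_j(N_j^k(t_0)).$$
We have $\mathbb E_0(s_1^2+s_2^2)\le2t_0$, and some option is chosen at least $t_0/2$ times by time $t_0$. We can therefore name the options so that
$$E_0=\{n_2^k(t_0)\ge t_0/2,\ |s_1|\le2\sqrt{t_0},\ |s_2|\le2\sqrt{t_0}\}$$
has probability at least $1/4$.

Assume for now that $p\le1/24$. Let $t_r=2^rt_0$ and $R=\lfloor\log_2(T/t_0)\rfloor\le\log_2K$. For $0\le r<R$, let $x_r$ be the smallest nonnegative number such that
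$$S_2(n)\ge-x_rn\quad\text{whenever }\max\{N_2^k(t_0),t_r/2\}\le n\le2T.$$
The numbers $x_r$ are nonincreasing. Call an index $n$ *$r$-low* if $S_1(n)<-x_rn$. Set $\nu_0=N_1^k(t_0)$, and let $\nu_{r+1}$ be the $\lceil3pt_r\rceil$th $r$-low index after $\nu_r$. Let $E$ be the event that $E_0$ holds and, for every $r<R$,

- $\nu_{r+1}\le\nu_r+t_r/2$;
- agent $k$ receives at most $2pt_r$ broadcasts during $(t_r,t_{r+1}]$.

We claim that on $E$, for all $r\le R$,
$$N_1^k(t_r)\le\nu_r,\qquad n_2^k(t_r)\ge t_r/2.\tag{11}$$
This holds for $r=0$. If it holds for $r$, then $\widehat\mu_2^k\ge-x_r$ throughout $[t_r,t_{r+1}]$. During this period, agent $k$ does not choose option $1$ when $N_1^k$ is $r$-low, so moving past an $r$-low index requires a broadcast. There are too few broadcasts to move past $\nu_{r+1}$, which gives the first inequality for $r+1$. The second follows because $\nu_{r+1}-\nu_0\le(t_{r+1}-t_0)/2$. This proves (11). In particular, $n_2^k(T)\ge T/4$ on $E$.

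To bound $\mathbb P_0(E)$, condition on a history up to $t_0$ in $E_0$. The remaining increments of $S_1$ and $S_2$ and the center's remaining coins are independent. Put $Y_r=x_r\sqrt{t_r}$. If $U_2$ is the walk formed by the remaining increments of $S_2$, then
$$Y_r\le4+\sqrt{t_r}\,\sup_{j\ge0}\frac{|U_2(j)|}{\max\{j,t_r/2\}}.$$
Thus $Y_r$ has Gaussian tails, uniformly in $r$.

Now condition on $S_2$ as well. By (10), the bound $\nu_1\le\nu_0+t_0/2$ holds with probability at least $e^{-C(1+Y_0)^2}$. For $r\ge1$, the index $\nu_r$ is a stopping time for $S_1$. It is $(r-1)$-low and hence $r$-low. Lemma 5, with $n=t_r/2$ and $\epsilon=6p$, shows that $\nu_{r+1}\le\nu_r+t_r/2$ has conditional probability at least $\exp(-C\sqrt p\,e^{CY_r})$ given the preceding bounds.

The conditions on the broadcasts fail with probability at most $\sum_{r<R}e^{-pt_r/3}\le1/2$. Multiplying these estimates and averaging over $S_2$ by Jensen's inequality gives
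$$\mathbb P_0(E)\ge e^{-C-C\sqrt pR}\ge e^{-C}K^{-C\sqrt p},$$
where $C$ may increase in the last step.

Finally, let $\mathbb P_1$ be the law with $\mu_1=T^{-1/2}$ and $\mu_2=0$. The event $E$ is determined by the group's history up to $t_0$, the center's coins, and the next $2T$ increments of each $S_j$. These data contain at most $Kt_0+2T\le CT/p$ rewards of option $1$. On these data, the likelihood ratio $d\mathbb P_0/d\mathbb P_1$ therefore has second moment at most $e^{C/p}$ under $\mathbb P_1$. By Cauchy–Schwarz,
$$\mathbb P_1(E)\ge e^{-C/p}\,\mathbb P_0(E)^2.$$
The implication (11) is pathwise, so the regret under $\mathbb P_1$ is at least $\sqrt T\,\mathbb P_1(E)/4$. This proves the theorem for $p\le1/24$.

For $p>1/24$, apply the same change of measure to $E_0$ alone. Since $t_0\ge T/K$, the regret is at least $c(p)\sqrt T/K\ge c(p)\sqrt T\,K^{-5\sqrt p}$. ∎

**Remark 2.** Consider two options on a star whose size $K\le T^{2/3}$ grows as a power of $T$. Theorems 1 and 3 show that the best speed-up available to greedy peripheral agents is $K^{\Theta(\sqrt p)}$. An ordinary UCB center attains this order of exponent. By Theorem 2, every fixed peripheral bias above $-1$ gives a speed-up of only $K^{o(1)}$. These are worst-case statements, so they do not conflict with the gains reported in [6] on a fixed problem.

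## VI. Conclusions

Within the sampling rules of [6], a polynomial worst-case benefit from a large multi-star comes from removing the exploration bonus of the peripheral agents. Extra exploration at the centers cannot substitute for it. Greedy peripheral agents amplify the center's exploration and then follow its conclusions, so the guarantees improve for both kinds of agent. Unreliable broadcasting reduces the exponent of this benefit, which for two options on a star is of order $\sqrt p$.

We have not determined the exact exponent, and we do not claim that $\theta(p)$ is optimal. Our proofs assume Gaussian rewards with a common variance, and we have not optimized the logarithmic factors or the dependence of the constants on $N$. It also remains open how this influence spreads in networks where greedy agents are adjacent to one another.
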